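# A Nearest-Point Proof of Convergence for Adaptive Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop federated bilevel methods move the upper-level variable while two other variables track targets that depend on it. Their convergence proofs are long, largely because the targets move with the noise. We give a short, self-contained proof of the convergence rate of ASFBO and LA-ASFBO under data and system heterogeneity. The tracking error is measured by the squared distance to the graph of the solution map. The nearest point of the graph can be held fixed for a round, so the analysis of moving targets reduces to expanding a square, and no third derivatives are needed. The original theorem leaves the decay parameter of its adaptive rule unspecified. We obtain its full rate when this parameter is suitably chosen, and for every decay parameter in the regime of $\mathcal O(\epsilon^{-1})$ communication. For arbitrary decay our bound has one more term, and a counterexample shows that the theorem is false without it.

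## 1 Introduction

In federated bilevel optimization, clients jointly minimize an objective that depends on the solution of a second shared problem. The paper *Communication-Efficient Adaptive Federated Bi-level Optimization with Data and System Heterogeneity*, cited below as [S], introduces two algorithms for this task, ASFBO and LA-ASFBO. Suppose that $P$ of $n$ clients each take about $\tau$ local steps in each of $T$ rounds. The main theorem of [S] (Theorem 1, restated with its full hypotheses as Theorem 2) bounds the squared hypergradient by

$$
\mathcal O\left(\sqrt{\frac1{P\tau T}}+\frac{n-P}{n-1}\sqrt{\frac{\tau}{PT}}+\frac1{\tau T}\right). \tag{1}
$$

That proof uses 21 lemmas, 14 of them quoted from earlier work. It compares the lower-level and auxiliary variables $(y,z)$ with their targets $(y^*(x),z^*(x))$. To account for the random motion of $x$, it shows that both targets have Lipschitz derivatives, expands them, and combines three coupled recursions.

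We compare $(x,y,z)$ with the nearest point of the form $(x',y^*(x'),z^*(x'))$. After a step, the old nearest point is still a valid competitor, so the motion of the targets never has to be estimated. Table 1 compares this with earlier approaches.

Table 1: Treatment of the moving target in single-loop analyses

| Analysis | Setting | Device | Smooth target needed |
|---|---|---|---|
| Dagréou et al. (2022) | one machine | Taylor expansion, coupled recursions | yes |
| Yang et al. (2023); [S] | federated | Taylor expansion, coupled recursions | yes |
| Huang et al. (2024) | coupled sequences | auxiliary sequence, sums over the history | no |
| Chandak (2025) | two contractive sequences | averaged noise, auxiliary iterates, induction | no |
| **This paper** | federated, adaptive | nearest point, one-step inequality | no |

### 1.1 Main Contributions

- **A short proof.** Three lemmas lead to one descent inequality. They cover both algorithms, with equal or unequal numbers of local steps. No lemma of [S] and no earlier convergence theorem is used.
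- **Weaker smoothness.** We need neither second derivatives of the upper-level losses nor third derivatives of the lower-level losses.
- **The adaptive rule.** The server's rates depend on the current stochastic direction, but [S] takes them outside expectations. We account for this dependence and show that the resulting term cannot be dropped in general.

## 2 Related Works

**Bilevel optimization:** The Lipschitz estimates in Lemma 1 are standard (Ghadimi & Wang, 2018). Chen et al. (2021) used smoothness of the solution map to obtain single-timescale rates. Dagréou et al. (2022) adapted this to the three-variable method SOBA, and Shen & Chen (2022) to general coupled sequences. Higher smoothness is known to be avoidable outside the federated setting, either by adding a moving average to the algorithm (Chen et al., 2023) or through auxiliary sequences in the analysis (Huang et al., 2024; Chandak, 2025). Zhou et al. (2026) study condition-number dependence, which we do not track.

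**Federated bilevel optimization:** The closest predecessor of [S] is Yang et al. (2023), who treat deterministic rates and supply most of its lemmas. Normalizing by the amount of local work is due to Wang et al. (2020). As in Khaled et al. (2020), we measure heterogeneity only at a solution.

**Lyapunov functions and adaptive rates:** Holding a nearest or proximal point fixed for one step is the device of Blackwell (1956) and Davis & Drusvyatskiy (2019). We have not seen it applied to the graph of a bilevel solution map. Comparing an adaptive rate with one fixed before the sample is drawn follows Ward et al. (2020). The failure of adaptive methods with fixed decay goes back to Reddi et al. (2018), on whose examples ours is modelled. Dereich & Jentzen (2026) obtain for RMSprop a term with the same quadratic dependence on the decay parameter as ours.

## 3 Preliminary

### 3.1 Federated Bilevel Optimization

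Let $n\ge2$, and let the weights $p_i>0$ sum to one. With $F=\sum_ip_if_i$ and $G=\sum_ip_ig_i$, the problem is

$$
\min_x\ \Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_yG(x,y).
$$

### 3.2 Federated Hypergradient Estimation

Stack the variables as $w=(x,y,z)$. Subscripts $x,y,z$ denote the blocks of a stacked vector. Define

$$
V_i(w)=\big(\nabla_xf_i-\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,z-\nabla_yf_i\big),\qquad V=\sum_ip_iV_i,
$$

with derivatives evaluated at $(x,y)$. We write $V_i(w;\xi)$ for the same expression with sampled derivatives.

Let $z^*(x)=[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$, and let $w^*(x)=(x,y^*(x),z^*(x))$. The implicit function theorem gives

$$
V(w^*(x))=(\nabla\Phi(x),0,0). \tag{2}
$$

## 4 The ASFBO and LA-ASFBO Algorithms

This section restates Algorithm 1 of [S] in stacked notation.

### 4.1 Client-Side Local Update and Aggregation

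In round $t$, a set $\mathcal C$ of $P$ clients is drawn uniformly without replacement. Client $i$ has a prescribed number $\tau_i=\tau_i^t$ of local steps. Starting from the server's iterate $w^t$, it computes

$$
w_i^0=w^t,\qquad m_i^0=V_i(w_i^0;\xi_i^0),\qquad w_i^k=w_i^{k-1}-\eta\,m_i^{k-1},
$$

where $\eta=\operatorname{diag}(\eta_xI,\eta_yI,\eta_zI)$. For a fixed $\beta\in(0,1)$, the momentum is

$$
m_i^k=\begin{cases}\beta V_i(w_i^k;\xi_i^k)+(1-\beta)m_i^{k-1}&\text{(ASFBO)},\\[2pt]
V_i(w_i^k;\xi_i^k)+(1-\beta)\big(m_i^{k-1}-V_i(w_i^{k-1};\xi_i^k)\big)&\text{(LA-ASFBO)}.\end{cases} \tag{3}
$$

The second rule is STORM (Cutkosky & Orabona, 2019).

The client's normalized output is $h_i=\tau_i^{-1}\sum_{k<\tau_i}m_i^k$. In [S] the normalizer is written $\|a_i^{(t)}\|_1$. It equals $\tau_i$, as one sees by summing the coefficients in [S, (89)].

### 4.2 Server-Side Global Aggregation and Update

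The server forms $h^t=\sum_{i\in\mathcal C}\tilde p_ih_i$, where $\tilde p_i=np_i/P$. For each block $\bullet\in\{x,y,z\}$ it sets

$$
s_\bullet^{t+1}=\varrho_ts_\bullet^t+(1-\varrho_t)\|h^t_\bullet\|,\qquad \gamma_\bullet^t=\frac{\gamma_\bullet}{s_\bullet^{t+1}+\rho}. \tag{4}
$$

Here $s_\bullet^0=0$, the constant $\rho>0$ is fixed, and $\varrho_t\in(0,1)$ are prescribed decay parameters. With $\hat\tau_t=\sum_ip_i\tau_i^t$, the update is

$$
w^{t+1}=\Pi(w^t-S_th^t),\qquad S_t=\hat\tau_t\operatorname{diag}(\gamma_x^tI,\gamma_y^tI,\gamma_z^tI).
$$

The map $\Pi$ projects the $z$-block onto the ball of radius $r=L_f/\mu$, with $L_f$ and $\mu$ as below. We take $\|z^0\|\le r$.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Definition 1** (Stationarity). A random point $x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon$.

**Assumption 1** (Regularity). The maps $f_i$, $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are Lipschitz with constants $L_f$, $L_1$, $L_1$ and $L_2$. Each $g_i(x,\cdot)$ is $\mu$-strongly convex, and $\inf\Phi>-\infty$.

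**Assumption 2** (Sampling). All samples and client sets are independent. The estimates of $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are unbiased, with variance at most $\sigma^2$.

**Assumption 3** (Data Heterogeneity). For all $x$, we have $\sum_ip_i\|\nabla_yg_i(x,y^*(x))\|^2\le\sigma_{gh}^2$.

**Assumption 4** (System Heterogeneity). There are $\kappa,\tau\ge1$ such that all $np_i$ and all $\tau_i^t/\tau$ lie in $[1/\kappa,\kappa]$.

**Assumption 5** (Learning Rate Bounds). Each $\gamma_\bullet^t$ stays in a fixed closed interval $I_\bullet$, either automatically or by clipping. There are $\alpha>0$ and $\theta\in(0,1]$ such that, for all $t$,

$$
\hat\tau_tI_x\subset[\theta\alpha,\kappa\theta\alpha],\qquad \hat\tau_tI_y,\ \hat\tau_tI_z\subset[\alpha,\kappa\alpha].
$$

These conditions come from Assumptions 1–9 and the step-size conditions (160) of [S], with the smoothness and heterogeneity requirements weakened. We have also written out what [S] uses implicitly: independent unbiased samples, a lower bound on $\Phi$, and comparable endpoints for each $I_\bullet$.

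Throughout, $\lesssim$, $\asymp$, $c$ and $C$ involve only positive constants depending on $L_f,L_1,L_2,\mu,\sigma,\sigma_{gh},\beta,\kappa,\theta,\rho$ and the initial gap $\Phi(x^0)-\inf\Phi+\|w^0-w^*(x^0)\|^2$. They do not depend on $n,P,\tau,T$. Put

$$
\nu=\frac1{P\tau}+\frac{n-P}{P(n-1)},\qquad\delta=\tau\|\eta\|,\qquad\lambda_t=\frac{1-\varrho_t}{\rho},\qquad\bar\lambda^2=\frac1T\sum_{t<T}\lambda_t^2.
$$

We also allow (4) to be replaced by any rule that fixes the rates before the round begins. In that case we set $\lambda_t=0$.

### 5.2 Convergence and Complexity Analysis

**Theorem 1** (Convergence of ASFBO/LA-ASFBO). *There is a constant $\theta_0>0$, and for each $\theta\le\theta_0$ a constant $\alpha_0\in(0,1]$, with the following property. Under Assumptions 1–5 with $\alpha,\delta\le\alpha_0$, both algorithms satisfy*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x^t)\|^2\lesssim\frac1{\alpha T}+\alpha\nu+\delta^2+\nu^2\bar\lambda^2. \tag{5}
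$$

*In particular, under the step-size scaling of [S], namely $\alpha\asymp\sqrt{P\tau/T}$ and $\|\eta\|\lesssim1/(\tau\sqrt T)$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x^t)\|^2\lesssim\sqrt{\frac1{P\tau T}}+\frac{n-P}{n-1}\sqrt{\frac\tau{PT}} \tag{6}
$$

*holds in each of the following cases:*

1. *The rates are fixed before each round, as the proof in [S] treats them.*
2. *The rates follow (4) with $1-\varrho_t\lesssim(P\tau/(t+1))^{1/4}$. Examples are $\varrho_t=1-T^{-1/4}$ and $\varrho_t=(t+1)/(t+2)$.*
3. *The rates follow (4) with arbitrary $\varrho_t$, and $T\asymp P\tau$.*

The proof is in Appendix A.

Bound (6) gives both parts of the theorem of [S]. Its left side dominates $\min_t\mathbb E\|\nabla\Phi(x^t)\|^2$, and the third term of (1) is not needed. Unequal $\tau_i$ are allowed. When they are equal, the reweighted objective $\widetilde\Phi$ of [S] is $\Phi$. The factors $M,M_{sync},M_{part},M_{drift}$ of [S] are problem constants, absorbed here in $\lesssim$.

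The smallness conditions also have counterparts in [S]. The bound $\alpha,\delta\le\alpha_0$ plays the role of its conditions (161) and (163), although we do not claim the same numerical thresholds. The bound $\theta\le\theta_0$ says that its unspecified ratios $c_{\gamma_y},c_{\gamma_z}$ are large enough, which it needs to absorb the last terms of its (143) and (151). For every $T\ge P\tau$, one may take $\alpha=\alpha_0\sqrt{P\tau/T}$ and $\|\eta\|\le\alpha_0/(\tau\sqrt T)$.

**Corollary 1** (Complexity of ASFBO/LA-ASFBO). *Let $\epsilon\le1/P$. With these step sizes, a uniformly chosen iterate is $\epsilon$-stationary at the following cost.*

- *If $P=n$ and $\tau=\lfloor T/n\rfloor$, then $T=\mathcal O(\epsilon^{-1})$ rounds and $\tau T=\mathcal O(n^{-1}\epsilon^{-2})$ local steps per client suffice, for any decay parameters.*
- *If $P\le n$ and $\tau=\mathcal O(1)$, then $\mathcal O(P^{-1}\epsilon^{-2})$ rounds and local steps per client suffice in cases 1 and 2.*

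Indeed, the right side of (6) is $\mathcal O(1/T)$ in the first setting and $\mathcal O(1/\sqrt{PT})$ in the second.

## 6 A Counterexample for Fixed Decay

Some condition on $\varrho_t$ is necessary for (1).

**Proposition 1** (Persistent Bias). *Fix $\rho>0$ and $\varrho_t\equiv\varrho\in(0,1)$. There is an instance with $n=3$ and $P=\tau=1$ that satisfies Assumptions 1–9 of [S] and on which, for all sufficiently small $\gamma_x$, both algorithms have*

$$
\mathbb E\inf_{t\ge0}\|\nabla\Phi(x^t)\|^2\ge\frac{\rho^2(1-\varrho)^2}{36(\rho+3)^4}.
$$

The proof is in Appendix B. With $\gamma_x\asymp T^{-1/2}$, bound (1) would tend to zero, so it fails on this instance. For fixed $\rho$, the last term of (5) has the correct order in $1-\varrho$.

## 7 Conclusion

Adding the squared distance to the solution graph to the objective turns the analysis of ASFBO and LA-ASFBO into a one-step argument for stochastic descent. Local work and client sampling enter only through a bias and a variance. The rate claimed in [S] follows under weaker smoothness, subject to a condition on the decay parameter that cannot be omitted.

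# Supplementary material

## A Theoretical Analysis Details

### A.1 Notation

Fix a round, condition on all earlier rounds, and drop the index $t$. The current point $w=(x,y,z)$ is then deterministic, with $\|z\|\le r$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, and set

$$
e=w-w^*(x),\qquad\mathcal E^2=\|\nabla\Phi(x)\|^2+\|e\|^2,\qquad D_i=V_i(w)-V_i(w^*(x)).
$$

Note that $e_x=0$. We will compare the aggregate $h$ with the direction

$$
H=(\nabla\Phi(x),0,0)+D,\qquad\text{where } D=\sum_{i\in\mathcal C}\tilde p_iD_i.
$$

By Assumption 4, every client set satisfies $1/\kappa\le\sum_{i\in\mathcal C}\tilde p_i\le\kappa$.

### A.2 Properties of the Directions

**Lemma 1** (Basic Estimates). *There is a constant $L$, depending only on $L_f,L_1,L_2,\mu$, such that the following hold whenever $\|z\|\le r$.*

*(a) For every $w'$,*

$$
\|V_i(w')-V_i(w)\|\le L\|w'-w\|,\qquad|V_i(w';\xi)-V_i(w')|_2\lesssim1+\|w'-w\|.
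$$

*(b) $\|z^*(x)\|\le r$ and $\sum_ip_i\|V_i(w^*(x))\|^2\lesssim1$.*

*(c) $\langle e_y,D_{i,y}\rangle\ge\mu\|e_y\|^2$ and $\langle e_z,D_{i,z}\rangle\ge\mu\|e_z\|^2-L\|e_y\|\|e_z\|$.*

*(d) The maps $w^*$ and $\nabla\Phi$ are $L$-Lipschitz.*

*Proof.* (a) Let $Q,Q'$ be the values of a block of $\nabla^2g_i$ at the two points. Then

$$
\|Q'z'-Qz\|\le\|Q'\|\|z'-z\|+\|Q'-Q\|\|z\|\le(L_1+rL_2)\|w'-w\|.
$$

The other terms of $V_i$ are $L_1$-Lipschitz. The noise has $L^2$ norm $\lesssim1+\|z'\|$, and $\|z'\|\le r+\|w'-w\|$.

(b) The first claim follows from $\|\nabla_yF\|\le L_f$ and $\nabla^2_{yy}G\succeq\mu I$. The $x$- and $z$-blocks of $V_i(w^*(x))$ then have norm at most $L_f+L_1r$. Assumption 3 covers the $y$-block.

(c) The first inequality is strong convexity. For the second, write

$$
D_{i,z}=\nabla^2_{yy}g_i(x,y)\,e_z+\big[V_{i,z}(x,y,z^*(x))-V_{i,z}(w^*(x))\big]
$$

and apply (a) to the bracket.

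(d) Averaging (c) with weights $p_i$ and using (2) gives

$$
\mu\|e_y\|\le\|V_y(w)\|,\qquad\mu\|e_z\|\le\|V_z(w)\|+L\|e_y\|.
$$

Take $w=(x,y^*(x'),z^*(x'))$. Since $V_y$ and $V_z$ vanish at $w^*(x')$, part (a) bounds both $\|V_y(w)\|$ and $\|V_z(w)\|$ by $L\|x-x'\|$. Thus $w^*$ is Lipschitz, and so is $\nabla\Phi=V_x\circ w^*$. Enlarge $L$ to cover both. $\square$

In particular, $\|D\|\le\kappa L\|e\|$ and $\|H\|\lesssim\mathcal E$.

### A.3 Descent of the Lyapunov Function

For constants $A,K\ge1$, let $\Lambda=\operatorname{diag}(AI,KI,I)$ and $\|v\|_\Lambda^2=\langle v,\Lambda v\rangle$. Define

$$
\Psi(w)=\Phi(x)+\tfrac12\min_{x'}\|w-w^*(x')\|_\Lambda^2.
$$

The minimum is attained because its argument is continuous and coercive in $x'$. A large weight $A$ will keep the nearest point close to $w^*(x)$.

**Lemma 2** (Nearest-Point Descent). *One can choose $A,K,\theta_0$, depending only on $L,\mu,\kappa$, so that the following holds for $\theta\le\theta_0$. There is a vector $q$, depending only on $w$, with $\|q\|\lesssim\mathcal E$ and*

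$$
\Psi(\Pi(w-v))\le\Psi(w)-\langle q,v\rangle+C\|v\|^2\quad\text{for all }v. \tag{7}
$$

*Moreover, for every client set and every step matrix $S$ allowed by Assumption 5,*

$$
\langle q,SH\rangle\ge c\,\alpha\,\mathcal E^2. \tag{8}
$$

*Proof.* Let $x'$ attain the minimum, and set

$$
d=w-w^*(x'),\qquad q=(\nabla\Phi(x),0,0)+\Lambda d.
$$

Use the same $x'$ as a competitor at the new point. Since $\|z^*(x')\|\le r$, the projection does not increase the distance to $w^*(x')$. Hence

$$
\Psi(\Pi(w-v))\le\Phi(x-v_x)+\tfrac12\|d-v\|_\Lambda^2.
$$

Expanding the square and using that $\nabla\Phi$ is Lipschitz proves (7).

Comparing $x'$ with the competitor $x$ gives $\|d\|_\Lambda^2\le K\|e\|^2$. Therefore $\|q\|\lesssim\mathcal E$, and

$$
\|d-e\|=\|w^*(x)-w^*(x')\|\le L\|d_x\|\le L\sqrt{K/A}\,\|e\|. \tag{9}
$$

To prove (8), write $S=\operatorname{diag}(a_xI,a_yI,a_zI)$, so that

$$
\langle q,SH\rangle=a_x\langle\nabla\Phi(x)+Ad_x,\nabla\Phi(x)+D_x\rangle+Ka_y\langle d_y,D_y\rangle+a_z\langle d_z,D_z\rangle. \tag{10}
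$$

We choose the three constants in turn.

*Choice of $K$.* Let $K=1+(\kappa L/\mu)^2$. Lemma 1(c) and Young's inequality give

$$
Ka_y\langle e_y,D_{i,y}\rangle+a_z\langle e_z,D_{i,z}\rangle\ge\alpha\big(K\mu\|e_y\|^2+\mu\|e_z\|^2-\kappa L\|e_y\|\|e_z\|\big)\ge\tfrac12\alpha\mu\|e\|^2.
$$

Sum over $i\in\mathcal C$ with weights $\tilde p_i$. With $e$ in place of $d$, the last two terms of (10) would thus total at least $\alpha\mu\|e\|^2/(2\kappa)$.

*Choice of $A$.* By (9), replacing $e$ by $d$ changes this total by at most

$$
K\kappa\alpha\|d-e\|\|D\|\le\alpha\kappa^2L^2K^{3/2}A^{-1/2}\|e\|^2.
$$

Fix $A$ so large that the total remains at least $\alpha\mu\|e\|^2/(4\kappa)$.

*Choice of $\theta_0$.* We have $\|Ad_x\|\le\sqrt{AK}\|e\|$ and $\|D_x\|\le\kappa L\|e\|$. By Young's inequality, the first term of (10) is at least

$$
\tfrac12\theta\alpha\|\nabla\Phi(x)\|^2-C_1\theta\alpha\|e\|^2,
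$$

where $C_1$ depends only on $A,K,L,\kappa$. Taking $\theta_0=\min\{1,\mu/(8\kappa C_1)\}$ proves (8). $\square$

Inequality (8) holds for every outcome of the round, so it is unaffected by the dependence of $S$ on the samples.

### A.4 Properties of Aggregated Gradients

**Lemma 3** (One Communication Round). *If $\delta$ is below a sufficiently small constant, then for both algorithms $h=H+N+B$, where*

$$
\mathbb EN=0,\qquad|N|_2^2\lesssim\nu,\qquad|B|_2\lesssim\delta(1+\|e\|).
$$

*Proof.* Let every client run its local steps, whether or not it is selected. These runs are independent of one another and of $\mathcal C$.

*One client.* Fix $i$ and let $R=\max_{k<\tau_i}|w_i^k-w|_2$. This is a deterministic number, finite by Lemma 1(a) and induction on $k$. Put $U^k(w')=V_i(w';\xi_i^k)-V_i(w)$. Subtracting $V_i(w)$ from (3) and iterating gives

$$
m_i^k-V_i(w)=\sum_{j\le k}(1-\beta)^{k-j}J^j. \tag{11}
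$$

Here $J^0=U^0(w)$, and for $j\ge1$,

$$
J^j=\begin{cases}\beta U^j(w_i^j)&\text{(ASFBO)},\\ U^j(w_i^j)-(1-\beta)U^j(w_i^{j-1})&\text{(LA-ASFBO)}.\end{cases}
$$

Split $J^j=b^j+\zeta^j$, where $b^j$ is its conditional mean given the client's earlier samples. The $\zeta^j$ are martingale differences. Both $w_i^j$ and $w_i^{j-1}$ are determined by the earlier samples, so Lemma 1(a) yields

$$
|b^j|_2\lesssim R,\qquad|\zeta^j|_2\lesssim1+R.
$$

The weights in (11) sum to at most $1/\beta$. Therefore

$$
R\le\kappa\delta\max_{k<\tau_i}|m_i^k|_2\lesssim\delta\big(1+\|V_i(w)\|+R\big).
$$

For small $\delta$ this gives $R\lesssim\delta(1+\|V_i(w)\|)$.

Averaging (11) over $k$ gives

$$
h_i-V_i(w)=\frac1{\tau_i}\sum_{j<\tau_i}c_j(b^j+\zeta^j)
$$

with deterministic $c_j\in[0,1/\beta]$. By orthogonality, the martingale part $Z=\tau_i^{-1}\sum_jc_j\zeta^j$ satisfies $|Z|_2\lesssim(1+R)/\sqrt{\tau_i}$. Set $N_i=Z/(1+R)$ and $B_i=RN_i+\tau_i^{-1}\sum_jc_jb^j$. Then

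$$
h_i=V_i(w)+N_i+B_i,\qquad\mathbb EN_i=0,\qquad|N_i|_2^2\lesssim\frac1\tau,\qquad|B_i|_2\lesssim\delta(1+\|V_i(w)\|).
$$

*Aggregation.* By (2), we have $h=H+N+B$ with

$$
N=\Big[\sum_{i\in\mathcal C}\tilde p_iV_i(w^*(x))-V(w^*(x))\Big]+\sum_{i\in\mathcal C}\tilde p_iN_i,\qquad B=\sum_{i\in\mathcal C}\tilde p_iB_i.
$$

The bracket is the error of the mean of $P$ vectors drawn without replacement from the population $v_i=np_iV_i(w^*(x))$, whose mean is $\bar v=V(w^*(x))$. It is centred, and its variance is

$$
\frac{n-P}{P(n-1)}\cdot\frac1n\sum_i\|v_i-\bar v\|^2\lesssim\frac{n-P}{P(n-1)}
$$

by Lemma 1(b) and $np_i\le\kappa$.

Given $\mathcal C$, the other part of $N$ is a sum of $P$ independent centred vectors with weights at most $\kappa/P$. Its variance is $\lesssim1/(P\tau)$.

Finally, Cauchy–Schwarz and Lemma 1(a),(b) give

$$
|B|_2^2\le\kappa\sum_ip_i|B_i|_2^2\lesssim\delta^2(1+\|e\|^2).\qquad\square
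$$

The weights here are the original $p_i$, so unequal local work needs no separate argument.

### A.5 Convergence Analysis of the Algorithm

*Proof of Theorem 1.* **The adaptive rates.** There is a matrix $S^\circ$, fixed before the round, such that

$$
\|S-S^\circ\|\le\kappa\alpha\min\{1,\lambda\|h\|\}. \tag{12}
$$

For rates fixed in advance, take $S^\circ=S$. For rule (4), form $S^\circ$ from the rates that $h=0$ would produce, clipped to the intervals $I_\bullet$. Before clipping, the ratio of such a rate to the actual one is

$$
1+\frac{(1-\varrho)\|h_\bullet\|}{\varrho s_\bullet+\rho}\in[1,\,1+\lambda\|h\|].
$$

Clipping keeps the ratio in this range. The diagonal entries of both matrices lie in $[0,\kappa\alpha]$, so (12) follows.

For any $\varepsilon\in(0,1]$, the inequality $\min\{1,u\}\le\sqrt u$ and Young's inequality give

$$
\min\{1,\lambda\|h\|\}\,\|N\|\le\lambda\|N\|^2+\sqrt{\lambda\|H+B\|}\,\|N\|\le\varepsilon\|H+B\|+\frac{2\lambda}\varepsilon\|N\|^2.
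$$

Since $\mathbb EN=0$, we have $\mathbb E[SN]=\mathbb E[(S-S^\circ)N]$. Lemma 3, together with $\|S\|\le\kappa\alpha$ and $\delta\le1$, now yields

$$
\big\|\mathbb E[S(N+B)]\big\|\lesssim\alpha\Big((\varepsilon+\delta)\mathcal E+\delta+\frac{\lambda\nu}\varepsilon\Big),\qquad\mathbb E\|Sh\|^2\lesssim\alpha^2(\mathcal E^2+\nu+\delta^2). \tag{13}
$$

The constants here do not depend on $\varepsilon$.

**Descent.** Apply (7) with $v=Sh=SH+S(N+B)$ and take expectations. The vector $q$ is deterministic and $\|q\|\lesssim\mathcal E$. By (8) and (13), the next iterate $w^+$ satisfies

$$
\mathbb E\Psi(w^+)-\Psi(w)\le-\alpha\big(c-C(\varepsilon+\delta+\alpha)\big)\mathcal E^2+C\alpha\,\mathcal E\Big(\delta+\frac{\lambda\nu}\varepsilon\Big)+C\alpha^2(\nu+\delta^2).
$$

Fix $\varepsilon=\alpha_0\le\min\{1,c/(6C)\}$, small enough for Lemma 3. For $\alpha,\delta\le\alpha_0$, the first term is at most $-c\alpha\mathcal E^2/2$. Young's inequality on the second term leaves

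$$
\mathbb E\Psi(w^+)-\Psi(w)\le-\frac c4\,\alpha\,\mathcal E^2+C'\alpha\big(\alpha\nu+\delta^2+\lambda^2\nu^2\big).
$$

Take full expectations and sum over the rounds. Since $\Psi\ge\inf\Phi$ and $\Psi(w^0)\le\Phi(x^0)+\frac K2\|w^0-w^*(x^0)\|^2$, this proves (5).

**The rate.** If $\alpha\asymp\sqrt{P\tau/T}$, then $1/(\alpha T)+\alpha\nu$ has the order of the right side of (6). Also $\delta^2\lesssim1/T\le1/(\alpha T)$. Because $\nu\le2$, the last term of (5) is $\lesssim\alpha\nu$ whenever $\bar\lambda^2\lesssim\alpha$. This holds in all three cases:

1. Here $\bar\lambda=0$.
2. Here $\bar\lambda^2\lesssim T^{-1}\sum_{t<T}\sqrt{P\tau/(t+1)}\le2\sqrt{P\tau/T}\asymp\alpha$.
3. Here $\bar\lambda^2\le\rho^{-2}$ and $\alpha\asymp1$.

This proves (6). $\square$

## B Counterexample Details

*Proof of Proposition 1.* Put $k=1-\varrho$ and $\omega=\rho k/(3(\rho+3)^2)$, so that $\omega<1$. Take scalar variables, exact oracles, $p_i=1/3$, $\tau_i=1$, and

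$$
f_i(x,y)=\omega\sqrt{1+x^2}+c_ix,\qquad g_i(x,y)=\tfrac12y^2,\qquad(c_1,c_2,c_3)=(2,-1,-1).
$$

Then $\Phi(x)=\omega\sqrt{1+x^2}$. Start at $w^0=(2,0,0)$. The two algorithms coincide, and $y$ and $z$ remain zero.

We have $h_x=\Phi'(x)+c_I$ with $I$ uniform on $\{1,2,3\}$. Thus $|h_x|\le3$ and $s_x\le3$ in every round. Each rate stays in $[\gamma_\bullet/(\rho+3),\gamma_\bullet/\rho]$ without clipping. The other assumptions of [S] hold by inspection, with constants independent of $\varrho$.

Given the past, the update is $x^+=x-\gamma_x\psi(h_x)$, where

$$
\psi(u)=\frac u{b+k|u|},\qquad b=\varrho s_x+\rho.
$$

The function $\psi$ is $(1/\rho)$-Lipschitz, and $b+2k\le\rho+3$. Hence

$$
\mathbb E\psi(c_I)=-\frac{2k}{3(b+k)(b+2k)}\le-\frac{2\omega}\rho.
$$

Since $|\Phi'|\le\omega$, it follows that $\mathbb E\psi(h_x)\le-\omega/\rho$. Also $|\psi(h_x)|\le3/\rho$.

Let $\gamma_x\le\omega\rho/9$. Using $\exp(u)\le1+u+u^2$ for $|u|\le1$, we obtain

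$$
\mathbb E\exp\big(\gamma_x\psi(h_x)\big)\le1-\frac{\gamma_x\omega}\rho+\frac{9\gamma_x^2}{\rho^2}\le1.
$$

So $\exp(-x^t)$ is a nonnegative supermartingale. By the maximal inequality, the probability that $x^t\le1$ for some $t$ is at most $\exp(-1)<1/2$. On the complementary event, $\Phi'(x^t)^2\ge\omega^2/2$ for all $t$. Therefore $\mathbb E\inf_t\Phi'(x^t)^2\ge\omega^2/4$, which is the stated bound. $\square$
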